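# Learnable to high precision: the accuracy cost of dynamical stabilizer entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical surrogates predict the expectation values of a tunable quantum circuit after a single training stage. Wang, Du and Tao showed that circuits with $d$ rotation angles and dynamical stabilizer entropy (DSE) at most $M$ can be learned to mean-squared error $\epsilon$ from $\tilde{\mathcal O}(2^{12\nu M/\epsilon}d/\epsilon)$ examples, where $\nu$ is the mean square of the target. Here we determine when the accuracy belongs in the exponent. For traceless observables it does not: $\tilde{\mathcal O}(2^{12M}d^3/\epsilon^3)$ examples suffice, and a surrogate can be trained in time $\mathrm{poly}(2^M,d,1/\epsilon)$ without coherent access to the circuit. Logarithmic DSE therefore gives efficient learning at inverse-polynomial error. For unrestricted observables it does, and we prove that the optimal exponent is $(1+o(1))\nu M/\epsilon$.

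## I. Introduction

Many uses of a quantum processor evaluate one circuit at a large number of parameter settings. A classical surrogate replaces these evaluations by a model trained once on measurement data [2, 3]. Wang, Du and Tao [1] proposed DSE as the resource that controls the cost of training. For circuits with DSE at most $M$, their Lemma 1 bounds the sample complexity by

$$\Omega\!\left(\frac{2^{M}}{m\nu_f}\right)\le n\le\tilde{\mathcal O}\!\left(\frac{2^{12\nu_fM/\epsilon}\,d}{\epsilon}\right).\tag{1}$$

Here $m$ is the number of shots per label, $\nu_f$ is the mean square of the target, and $\epsilon<\nu_f/4$. Their Theorem 2 gives an explicit surrogate. It uses $\tilde{\mathcal O}(2^{2\nu_fM/\epsilon})$ calls to a subroutine that runs the circuit and its inverse with coherently controlled angles.

When $M$ is of order $\log N$ on $N$ qubits, these guarantees are polynomial at constant relative error, and they become superpolynomial as soon as $\epsilon/\nu_f\to0$. The lower bound in Eq. (1) does not explain this loss. This leaves a basic question: *does low DSE make a circuit learnable to high precision?*

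We show that the answer depends on the trace of the observable. We first prove a structure theorem for traceless observables. DSE is a maximum over all pure input states, whereas the upper bounds of Ref. [1] use its value at only one state. Using all states, we show that the evolved observable stays close to an operator space of dimension $\mathcal O(2^M)$.

We then turn this structure into a tensor-train surrogate whose cost is polynomial in $2^M$, $d$ and $1/\epsilon$. It needs only ordinary runs of the circuit.

Last, we close the gap between the exponents in Eq. (1) for unrestricted observables. The constant $12$ can be lowered to any number above $1$, and to no number below $1$.

## II. Main Result

### A. Problem setup

We use the setting of Ref. [1]. The unknown $N$-qubit circuit is

$$U(x)=V_d\,\mathrm{RZ}(x_d)\,V_{d-1}\cdots V_1\,\mathrm{RZ}(x_1)\,V_0 .$$

Each rotation acts on an arbitrary qubit. The fixed blocks $V_j$ are circuits of any size over a universal gate set. The observable $O=\sum_lO_l$ is known and satisfies $\sum_l\|O_l\|\le1$. Put

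$$O(x)=U(x)^\dagger OU(x),\qquad f(x)=\langle0^N|O(x)|0^N\rangle .$$

The input $x$ is uniform on $[-\pi,\pi]^d$. The prediction error of $h$ is $\mathsf R(h)=\mathbb E|h-f|^2$, and $\nu_f=\mathbb Ef^2$.

A label $y$ at input $x$ is the mean of $m\ge1$ measurement outcomes of $O$. Our upper bounds use only that $\|O\|\le1$ and that labels are conditionally independent, unbiased and in $[-1,1]$.

For $\omega\in\Lambda=\{0,1,-1\}^d$, let $\Phi_\omega(x)$ be the product over $j$ of $1$, $\cos x_j$ or $\sin x_j$, according as $\omega_j=0,1$ or $-1$. Expand $O(x)=\sum_\omega\Phi_\omega(x)Q_\omega$. A pure state $\psi$ induces the distribution

$$\mathrm p_\psi(\omega)\propto2^{-\|\omega\|_0}\langle\psi|Q_\omega|\psi\rangle^2 .$$

The first-order DSE is the largest Shannon entropy of $\mathrm p_\psi$ over all states $\psi=V|0^N\rangle$. The entropy is taken to be zero if all weights vanish. We write $\mathcal U_M$ for the circuits whose DSE is at most $M$.

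### B. Structure of circuits with low DSE

For $1\le j\le d$, regard $f$ as the kernel of an operator between the $L^2$ spaces of $(x_1,\dots,x_j)$ and $(x_{j+1},\dots,x_d)$. Let $\|f\|_{*,j}$ be the sum of its singular values. The following theorem is proved in SI B.

**Theorem 1.** *There is an absolute constant $C_0\ge1$ such that the following holds with*

$$B=C_0(M+1)2^{3M}.$$

*If $\operatorname{Tr}O=0$ and $U\in\mathcal U_M$, then $O(x)$ is within root-mean-square Hilbert–Schmidt distance $B$ of a fixed operator space of dimension at most $4\lceil2^M\rceil$. Moreover, $\|f\|_{*,j}\le B$ for every $j$.*

The bound is independent of $N$, $d$ and the gate count. The Hilbert–Schmidt norm is unnormalized, so a Pauli observable itself has norm $2^{N/2}$.

### C. Classical learnability for traceless observables

Our main result removes the accuracy from the exponent in both upper bounds of Ref. [1]. The proof is in SI C.

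**Theorem 2.** *Let $\operatorname{Tr}O=0$ and $\epsilon,\delta\in(0,1)$. In each of the following settings, a classical learner achieves $\mathsf R(h)\le\epsilon$ with probability at least $1-\delta$ for every $U\in\mathcal U_M$.*

*(i) It receives*

$$n=\mathcal O\!\left(\frac{B^4d^3}{\epsilon^3}\log\frac{2d}\epsilon+\frac1\epsilon\log\frac1\delta\right)=\tilde{\mathcal O}\!\left(\frac{2^{12M}d^3}{\epsilon^3}\right)$$

*examples with independent uniform inputs.*

*(ii) It chooses $\mathrm{poly}(2^M,d,1/\epsilon,1/\delta)$ inputs nonadaptively and receives one shot at each. Training and prediction then also take time $\mathrm{poly}(2^M,d,1/\epsilon,1/\delta)$.*

**Remark.** All observables in the numerical experiments and hardness constructions of Ref. [1] are traceless. The identity component of any other observable adds a known constant to $f$. After rescaling, Theorem 2 therefore applies to every $O$ if $M$ bounds the DSE of its traceless part. The proof uses only the min-entropy of $\mathrm p_\psi$, so a bound on DSE of any Rényi order suffices.

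The hard instances of Ref. [1] have $\nu_f=4^{-\lfloor M\rfloor}$, so for superlogarithmic $M$ they require superpolynomially small error. The next statement, proved in SI D, locates the threshold at inverse-polynomial error.

**Corollary 1.** *Let $O$ be a single-qubit Pauli $Z$, and let $d=N$ and $\epsilon=1/N$. If $M=\mathcal O(\log N)$, then $\mathcal U_M$ can be learned from chosen inputs in time $\mathrm{poly}(N)$. If $M/\log N\to\infty$, every learner with success probability $2/3$ needs $N^{\omega(1)}$ shots.*

### D. The exact exponent for unrestricted observables

The trace condition cannot be dropped. The two parts of the following theorem are proved in SI C and SI D.

**Theorem 3.** *Fix $\zeta\in(0,1)$. Let $M\ge1$ and $0<\epsilon<\nu\le1$, and put $\mathcal E=\nu M/\epsilon$. Consider learning the circuits in $\mathcal U_M$ with $\nu_f\le\nu$, to error $\epsilon$ and with probability $2/3$.*

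*(i) For every observable,*

$$n=\mathcal O_\zeta\!\left(\frac{2^{(1+\zeta)\mathcal E}}{\epsilon}\Big(\mathcal E+\log\frac2\epsilon\Big)\log(2d)\right)$$

*uniform examples suffice. With nonadaptively chosen inputs, $\mathrm{poly}(2^{\mathcal E},d,1/\epsilon)$ shots and time suffice.*

*(ii) There is $c_\zeta>0$ with the following property. If $\epsilon\le c_\zeta\nu$ and $d,N>2^{\zeta\mathcal E}$, then for some observable $O=\alpha I+\gamma Z$ every learner needs*

$$n\ge\frac{2^{(1-\zeta)\mathcal E}}{\log(m+1)}$$

*labels, even if it chooses its inputs adaptively.*

Part (i) improves the upper bound of Eq. (1) with no added hypothesis, and it replaces $d$ by $\log d$. In part (ii), $d$ may be as small as about $2^{\zeta\mathcal E}$ with $\zeta$ arbitrary. Hence no polynomial prefactor in $d$ can compensate for a smaller exponent.

## III. Discussions

The accuracy cost in Eq. (1) is caused by the identity component of the observable. A constant offset places most of the weight on the zero mode for every input state, and this can hide a complicated remainder. Once the offset is removed, DSE controls learning at every accuracy.

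Several questions remain. We have not optimized the polynomials in Theorem 2, and at constant error the coherent method of Ref. [1] may be faster. Our efficient learner chooses its inputs, while the bounds for uniform examples concern sample complexity only. Theorem 1 also relies on a pure reference state and on unitary evolution, so noisy circuits need a further argument.

## SI A: Preliminary

### 1. Notation

Logarithms are base 2, and $\lesssim$ hides absolute constants. For matrices, $\|\cdot\|$ is the operator norm. For functions, $\|\cdot\|_2$ is the $L^2$ norm under the uniform distribution.

The entries of $e(t)=(1,\sqrt2\cos t,\sqrt2\sin t)$ form an orthonormal basis of a space $\mathcal V$, and $f\in\mathcal V^{\otimes d}$. We identify $\mathcal V^{\otimes d}$ with $\mathbb R^\Lambda$ through the orthonormal basis $\Psi_\omega=2^{\|\omega\|_0/2}\Phi_\omega$. Running times count real arithmetic, with symmetric eigendecomposition at polynomial cost.

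### 2. Gaussian tools

We use four standard facts [16, 17]. In the first three, $F$ is a function of a standard real Gaussian vector.

- **Poincaré inequality.** $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$.
- **Concentration.** If $F$ is $\ell$-Lipschitz, then $\Pr(|F-\mathbb EF|>t)\le2e^{-t^2/(2\ell^2)}$.
- **Hypercontractivity.** If $F$ is a polynomial of degree at most two and $p\ge2$, then $(\mathbb E|F|^p)^{1/p}\le(p-1)(\mathbb EF^2)^{1/2}$.
- **Wick's formula.** Let $\xi$ be a standard complex Gaussian vector, with $\mathbb E\xi\xi^\dagger=I$. Then $\mathbb E\prod_i\langle\xi|X_i|\xi\rangle$ is the sum, over permutations, of the product of the traces along their cycles.

### 3. Literature review

**Learning-based classical surrogates.** The closest work is Ref. [1], from which we take the model, DSE, and the entropy truncation used for Theorem 3(i). Other guarantees assume a small gradient norm [3], a locally flat distribution of input states [4], or a constant number of parameters [5]. Logarithmic dependence on dimension is familiar from low-degree learning on the Boolean cube [14].

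**Tensor-network surrogates.** Tensor-train representations of circuit expectation values appear in Refs. [6–8]. In particular, Ref. [7] learns such functions when their bond dimension is small. Theorem 1 derives this compressibility from DSE. Our training procedure combines the truncation sweep of Oseledets [9] with the paired queries of Kushilevitz and Mansour [10]. Its analysis parallels the agnostic learning of matrix product states in Ref. [11].

**Proof techniques.** Lemma 1 uses a second-order optimality argument of the kind developed for quadratic maps and low-rank semidefinite programs [12, 13]. The tree of anticommuting Pauli strings in Lemma 6 comes from Bell monogamy [15].

## SI B: Structure of circuits with low DSE—Proof of Theorem 1

Put $K=\lceil2^M\rceil$ and $A_\omega=2^{-\|\omega\|_0/2}Q_\omega$, so that $O(x)=\sum_\omega\Psi_\omega(x)A_\omega$. For $g\in\mathbb R^\Lambda$ and any vector $\psi$, not necessarily normalized, define

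$$A(g)=\sum_\omega g_\omega A_\omega=\mathbb E[g(x)O(x)],\qquad c(\psi)=\big(\langle\psi|A_\omega|\psi\rangle\big)_\omega .$$

Since $O(x)$ is a traceless Hermitian contraction,

$$\operatorname{Tr}A(g)=0,\qquad\|A(g)\|\le\|g\|_2,\qquad\sum_\omega A_\omega^2=\mathbb E\,O(x)^2\preceq I.\tag{B1}$$

A distribution of entropy at most $M$ has an atom of mass at least $2^{-M}$. The DSE bound therefore gives

$$\|c(\psi)\|_2^2\le K\|c(\psi)\|_\infty^2\quad\text{for every }\psi.\tag{B2}$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the linear map $A$, with the Hilbert–Schmidt norm on its range. Let $v_i$ be a corresponding orthonormal basis of $\mathbb R^\Lambda$, and put $T_i=A(v_i)$. Then

$$O(x)=\sum_iv_i(x)T_i,\qquad\operatorname{Tr}(T_iT_j)=\sigma_i^2\delta_{ij},\qquad\sum_iT_i^2\preceq I.\tag{B3}$$

The theorem rests on two lemmas, proved in the subsections below.

**Lemma 1 (Few positive eigenvalues).** *For every $g\in\mathbb R^\Lambda$ there is $u\in\mathbb R^\Lambda$ with $\|u\|_1\le\sqrt K\|g\|_2$ such that $A(g-u)$ has at most $K+1$ positive eigenvalues and*

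$$\|A(g-u)\|_{\rm HS}\le8K^{3/2}\|g\|_2 .$$

**Lemma 2 (Small tail).** *The quantity $\tau=(\sum_{i>4K}\sigma_i^2)^{1/2}$ satisfies $\tau\lesssim K^3\log(2K)$.*

*Proof of Theorem 1.* Let $\mathcal L=\operatorname{span}\{T_i:i\le4K\}$. By Eq. (B3), the mean squared distance from $O(x)$ to $\mathcal L$ is $\tau^2$. Lemma 2 gives the first claim.

Fix $j$ and write $x=(a,b)$ with $a=(x_1,\dots,x_j)$. Split the circuit as $U(x)=U_2(b)U_1(a)$. By averaging, there is $a_0$ such that

$$\mathbb E_b\operatorname{dist}(O(a_0,b),\mathcal L)^2\le\tau^2 .$$

Conjugating by $U_1(a_0)$ gives a decomposition

$$U_2(b)^\dagger OU_2(b)=O'(b)+O''(b),$$

where $O'(b)$ lies in a fixed space of dimension at most $4K$ and $\mathbb E\|O''(b)\|_{\rm HS}^2\le\tau^2$.

Let $\rho(a)$ be the state prepared by $U_1(a)$. Then

$$f(a,b)=\operatorname{Tr}[\rho(a)O'(b)]+\operatorname{Tr}[\rho(a)O''(b)].$$

The first kernel has rank at most $4K$. The second is a product of two Hilbert–Schmidt operators, of norms at most $1$ and $\tau$, so its singular values sum to at most $\tau$.

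By Weyl's inequality, the singular values of $f$ after the first $4K$ sum to at most $\tau$. The first $4K$ sum to at most $\sqrt{4K}\|f\|_2\le2\sqrt K$. Thus $\|f\|_{*,j}\le2\sqrt K+\tau\le B$. ∎

### 1. Proof of Lemma 1

Assume $\|g\|_2=1$. For $\eta>0$, consider the function

$$J(\psi)=\langle g,c(\psi)\rangle-\frac1{2\eta}\sum_\omega\big(|c_\omega(\psi)|-1\big)_+^2-\eta\|\psi\|_2^2$$

on unnormalized vectors. With $t=\|c(\psi)\|_\infty$, Eq. (B2) gives

$$J(\psi)\le\sqrt K\,t-\frac{(t-1)_+^2}{2\eta}-\eta\|\psi\|_2^2 .$$

Hence $J$ attains its maximum at some $\psi$. Since $J(0)=0$, the maximizer has $t\le1+o(1)$ as $\eta\to0$. Write $c=c(\psi)$ and define

$$S=\{\omega:|c_\omega|\ge1\},\qquad u_\omega=\eta^{-1}\operatorname{sgn}(c_\omega)\,(|c_\omega|-1)_+ .$$

By Eq. (B2), $|S|\le Kt^2$. As $K$ is an integer, $|S|\le K$ for small $\eta$.

The penalty is continuously differentiable in $c$, with gradient $u$. Differentiating $J(\sqrt\lambda\,\psi)$ at $\lambda=1$ gives $\langle g-u,c\rangle=\eta\|\psi\|_2^2\ge0$. Therefore

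$$\|u\|_1\le\langle u,c\rangle\le\langle g,c\rangle\le\sqrt K\,t .$$

Now let $\phi$ be orthogonal to $A(g)\psi$ and to $A_\omega\psi$ for all $\omega\in S$. These are at most $K+1$ complex linear conditions. Along $\psi+\lambda\phi$, the quantities $\langle g,c\rangle$ and $c_\omega$ for $\omega\in S$ change by $\lambda^2$ times their values at $\phi$. The other coordinates stay below $1$ in modulus for small $\lambda$. Thus

$$J(\psi+\lambda\phi)-J(\psi)=\lambda^2\big(\langle\phi|A(g-u)|\phi\rangle-\eta\|\phi\|_2^2\big)+o(\lambda^2).$$

By maximality, $A(g-u)$ has at most $K+1$ eigenvalues above $\eta$. Let $\eta\to0$ along a sequence on which $u$ converges. The limit has $\|u\|_1\le\sqrt K$, and $A(g-u)$ has at most $K+1$ positive eigenvalues.

Finally, $A(g-u)$ is traceless, so its trace norm is twice the sum of its positive eigenvalues. By Eq. (B1), this is at most $2(K+1)(1+\sqrt K)\le8K^{3/2}$. The trace norm bounds the Hilbert–Schmidt norm. ∎

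### 2. Proof of Lemma 2

Put $\sigma=16K^{3/2}$. We may assume $\tau\ge\sigma$. We first bound each singular value in the tail. We then show that a large tail yields an operator $A(g)$ with too many positive eigenvalues for Lemma 1.

**Step 1: $\sigma_{4K}\le\sigma$.** Intersect $\operatorname{span}(v_1,\dots,v_{4K})$ with the cube $[-1,1]^\Lambda$. A vertex of this polytope has at least $4K$ coordinates of modulus one. Normalizing it gives a unit vector $g$ in the span with $\|g\|_\infty\le1/(2\sqrt K)$.

For the vector $u$ of Lemma 1, we have $\langle g,g-u\rangle\ge1/2$. The projection of $g-u$ onto the span thus has norm at least $1/2$, and

$$\sigma_{4K}/2\le\|A(g-u)\|_{\rm HS}\le8K^{3/2}.$$

**Step 2: a random choice of $g$.** Let $s=2K+2$, and let $\xi_1,\dots,\xi_s$ be independent standard complex Gaussian vectors. For an operator $X$, write $[X]$ for the $s\times s$ matrix with entries $\langle\xi_k|X|\xi_l\rangle$. For fixed traceless Hermitian $X$, every entry has second moment $\|X\|_{\rm HS}^2$. Hence

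$$\mathbb E\|[X]\|_{\rm HS}^2=s^2\|X\|_{\rm HS}^2.\tag{B4}$$

Define

$$g_a=\sum_{i>4K}\langle\xi_a|T_i|\xi_a\rangle v_i,\qquad G_a=A(g_a),\qquad g=\sum_{a=1}^sg_a .$$

The $g_a$ are independent and centered, and $\mathbb E\|g_a\|_2^2=\tau^2$. Consequently

$$\mathbb E\|g\|_2^2=s\tau^2.\tag{B5}$$

Step 1 gives $\mathbb E\|G_a\|_{\rm HS}^2=\sum_{i>4K}\sigma_i^4\le\sigma^2\tau^2$. Since the $T_i$ are traceless, Wick's formula gives

$$\begin{aligned}\mathbb E\|G_a\xi_a\|_2^2&=\sum_{i,j>4K}\Big((\operatorname{Tr}T_iT_j)^2+\operatorname{Tr}(T_iT_jT_iT_j)+\operatorname{Tr}(T_i^2T_j^2)\Big)\\&\le\sigma^2\tau^2+2\operatorname{Tr}\Big[\Big(\sum_{i>4K}T_i^2\Big)^2\Big]\le(\sigma^2+2)\tau^2\le2\sigma^2\tau^2 .\end{aligned}$$

Here we used $\operatorname{Tr}(XYXY)\le\operatorname{Tr}(X^2Y^2)$ for Hermitian $X,Y$, and then Eq. (B3).

The $(k,l)$ entry of $[A(g)]$ is $\sum_a\langle\xi_k|G_a|\xi_l\rangle$. Its terms are of three kinds.

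- The sum over $a\notin\{k,l\}$ has second moment at most $s\sigma^2\tau^2$. Indeed, these $G_a$ are traceless, centered, and independent of each other and of $\xi_k,\xi_l$.
- If $k\ne l$, each of the two remaining terms has second moment $\mathbb E\|G_a\xi_a\|_2^2\le2\sigma^2\tau^2$.
- If $k=l$, the remaining term is $\|g_k\|_2^2$. It has mean $\tau^2$ and real gradient $4G_k\xi_k$. By the Poincaré inequality its variance is $\mathcal O(\sigma^2\tau^2)$.

Summing over the entries,

$$\mathbb E\big\|[A(g)]-\tau^2I\big\|_{\rm HS}^2\lesssim s^3\sigma^2\tau^2.\tag{B6}$$

**Step 3: the correction $u$ is too small.** The vector $u$ will depend on the $\xi_a$, so we need two estimates that are uniform in $u$. First, Eq. (B4) gives

$$\mathbb E\sum_{i\le4K}\sigma_i^{-2}\|[T_i]\|_{\rm HS}^2=4Ks^2.\tag{B7}$$

Second, let $P$ project onto $\operatorname{span}\{v_i:i>4K\}$, and put $A'_\omega=A(P\Psi_\omega)$. Then $\|A'_\omega\|_{\rm HS}\le\sigma$ and $\sum_\omega\|A'_\omega\|_{\rm HS}^2=\tau^2$. Apply hypercontractivity to the real and imaginary parts of each entry, followed by the triangle inequality in $L^{p/2}$. This gives

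$$\mathbb E\|[A'_\omega]\|_{\rm HS}^p\le\big(ps\|A'_\omega\|_{\rm HS}\big)^p .$$

With $p=2+\ln(\tau/\sigma)$, summing over $\omega$ yields

$$\mathbb E\max_\omega\|[A'_\omega]\|_{\rm HS}\le ps\sigma(\tau/\sigma)^{2/p}\le e^2ps\sigma.\tag{B8}$$

By Markov's inequality, there is an outcome in which each of the four random variables in Eqs. (B5)–(B8) is at most five times its mean. Fix it, and take $u$ from Lemma 1 for this $g$. Since $Pg=g$,

$$\|A(u)\|_{\rm HS}\le\|A(g)\|_{\rm HS}+\|A(g-u)\|_{\rm HS}\le2\sigma\|g\|_2 .$$

Decompose

$$A(u)=\sum_{i\le4K}\langle u,v_i\rangle T_i+\sum_\omega u_\omega A'_\omega .$$

For the first sum, use Cauchy–Schwarz, Eq. (B7), and $\sum_i\sigma_i^2\langle u,v_i\rangle^2=\|A(u)\|_{\rm HS}^2$. For the second, use Eq. (B8) and $\|u\|_1\le\sqrt K\|g\|_2$. With Eq. (B5), we obtain

$$\|[A(u)]\|_{\rm HS}\lesssim p\sqrt K\,s\,\sigma\|g\|_2\lesssim pK^2\sigma\tau.\tag{B9}$$

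The matrix $[A(g-u)]$ has the form $\Xi^\dagger A(g-u)\Xi$, so it has at most $K+1$ positive eigenvalues. At least $K+1$ of its $s$ eigenvalues are therefore nonpositive. By Eqs. (B6) and (B9),

$$\sqrt{K+1}\,\tau^2\le\big\|[A(g-u)]-\tau^2I\big\|_{\rm HS}\lesssim pK^2\sigma\tau .$$

Thus $\tau/\sigma\lesssim K^{3/2}(2+\ln(\tau/\sigma))$. This implies $\tau/\sigma\lesssim K^{3/2}\log(2K)$, as required. ∎

## SI C: Classical surrogates—Proof of Theorems 2 and 3(i)

A tensor train of width $r$ is a function $v^\top\phi_d(x)$, where

$$\phi_0=1,\qquad\phi_j=W_j\big(\phi_{j-1}\otimes e(x_j)\big),\tag{C1}$$

and each matrix $W_j$ has at most $r$ rows. It can be evaluated in time $\mathcal O(dr^2)$. We use two lemmas, proved after the theorems.

**Lemma 3 (Tensor-train surrogate).** *Let $B\ge1$.*

*(a) If $\|f\|_{*,j}\le B$ for all $j$, then for every $r$ there is a tensor train $g$ of width $r$, with $\|W_j\|\le1$ and $\|v\|_2\le1$, such that $\mathsf R(g)\le dB^2/r$.*

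*(b) Suppose that some $g\in\mathcal V^{\otimes d}$ has $\mathsf R(g)\le\epsilon/2$ and $\|g\|_{*,j}\le B$ for all $j$. Then a tensor train $h$ with $\mathsf R(h)\le\epsilon$ can be found with probability $1-\delta$. The time and the number of nonadaptive single-shot queries are $\mathrm{poly}(B,d,1/\epsilon,1/\delta)$.*

**Lemma 4 (Empirical risk minimization).** *Let $\mathcal H$ be a finite class of functions with values in $[-1,1]$, and let $\lambda\in(0,1]$. With probability $1-\delta$, the least-squares fit $\hat h\in\mathcal H$ to $n$ uniform examples satisfies*

$$\mathsf R(\hat h)\le(1+\lambda)\min_{h\in\mathcal H}\mathsf R(h)+\mathcal O\!\left(\frac{\log(2|\mathcal H|/\delta)}{\lambda n}\right).$$

*Proof of Theorem 2.* Part (ii) follows from Theorem 1 and Lemma 3(b) with $g=f$.

For part (i), take $r=\lceil16dB^2/\epsilon\rceil$ in Lemma 3(a). This gives a tensor train within distance $\sqrt\epsilon/4$ of $f$. Pad its matrices with zeros to fixed sizes. Its coefficient vector is a product of $d+1$ contractions, namely $v^\top$ and the matrices $W_j\otimes I$. Moving each factor by $\eta$ within its unit ball changes the function by at most $(d+1)\eta$ in $L^2$.

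Take $\eta=\sqrt\epsilon/(4d+4)$. A unit ball of dimension $k$ has an $\eta$-net of size at most $(3/\eta)^k$. We thus obtain a class, independent of $U$, with

$$\log|\mathcal H|\lesssim dr^2\log(2d/\epsilon),\qquad\min_{h\in\mathcal H}\mathsf R(h)\le\epsilon/4 .$$

Clipping to $[-1,1]$ does not increase the risk. Lemma 4 with $\lambda=1$ completes the proof. ∎

*Proof of Theorem 3(i).* Put $s=2^{(1+\zeta)\mathcal E}$ and $\mathrm p=\mathrm p_{0^N}$. If $\nu_f\le\epsilon/2$, take $g=0$. Otherwise, let $g$ retain the at most $s$ modes of $f$ with $\mathrm p(\omega)\ge1/s$. Markov's inequality for $\log(1/\mathrm p(\omega))$ bounds the discarded probability by $M/\log s$. In both cases,

$$\mathsf R(g)\le\frac{\nu M}{\log s}=\frac\epsilon{1+\zeta}.$$

Each $Q_\omega$ is obtained from $O(x)$ by successive half-sums or half-differences at the angles $0,\pi$ or $\pm\pi/2$. Hence $\|Q_\omega\|\le1$. A retained mode therefore satisfies

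$$2^{-\|\omega\|_0}\ge\nu_f\mathrm p(\omega)\ge\epsilon/(2s).$$

All retained modes thus belong to a known set of size at most $(2d+1)^{\log(2s/\epsilon)}$.

For each choice of at most $s$ modes from this set, take a net of the unit coefficient ball. Let its radius be a sufficiently small multiple of $\sqrt\epsilon$, depending on $\zeta$. Clipping gives a class with

$$\log|\mathcal H|=\mathcal O_\zeta\big(s\log(2s/\epsilon)\log(2d)\big),\qquad\min_{h\in\mathcal H}\mathsf R(h)\le\frac\epsilon{1+\zeta/2}.$$

Lemma 4 with $\lambda=\zeta/4$ proves the sample bound.

For the running time, use the same truncation with $s=2^{2\mathcal E}$. Then $\mathsf R(g)\le\epsilon/2$, and $g$ has rank at most $s$ across every cut. Thus $\|g\|_{*,j}\le\sqrt s$, and Lemma 3(b) applies. ∎

### 1. Proof of Lemma 3

We choose the $W_j$ in order, each with orthonormal rows. Given $\phi_{j-1}$, the vector $\chi=\phi_{j-1}\otimes e(x_j)$ consists of at most $3r$ orthonormal functions of $a=(x_1,\dots,x_j)$. Write $b$ for the other variables, let $a'$ be an independent copy of $a$, and put

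$$C_j=\mathbb E_{a,a',b}\big[f(a,b)f(a',b)\,\chi(a)\chi(a')^\top\big].$$

Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}(\phi_j)\otimes\mathcal V^{\otimes(d-j)}$. The differences $\Delta_j=\Pi_{j-1}-\Pi_j$ are mutually orthogonal projections. The eigenvalues of $C_j$ are the squared singular values of $\Pi_{j-1}f$ across cut $j$. In particular, $C_j\succeq0$ and $\operatorname{Tr}C_j\le1$.

**Part (a).** Let the rows of $W_j$ be the top $r$ eigenvectors of $C_j$, or all of them if there are fewer. Since $\Pi_{j-1}$ acts on one side of the cut, $\|\Pi_{j-1}f\|_{*,j}\le B$. Every discarded singular value is at most $B/r$, so $\|\Delta_jf\|_2^2\le B^2/r$. Take $g=\Pi_df$.

**Part (b).** Put

$$r=\lceil192d^2B^2/\epsilon^2\rceil,\qquad n_0=\lceil10dr^4/\delta\rceil .$$

For each $j$, draw $n_0$ fresh uniform triples $(a,a',b)$ and obtain labels $y,y'$ at $(a,b)$ and $(a',b)$. These inputs can all be drawn in advance. Let $\hat C_j$ be the symmetrized average of $yy'\chi(a)\chi(a')^\top$, and build $W_j$ from its top $r$ eigenvectors.

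Conditioned on earlier steps, $\hat C_j$ is unbiased and $\mathbb E\|\hat C_j-C_j\|_{\rm HS}^2\le9r^2/n_0$. Hence $\|\hat C_j-C_j\|\le1/r$ for all $j$, except with probability $9dr^4/n_0$.

On this event, the discarded eigenvalues of $\hat C_j$ are at most $2/r$. The quadratic form of $C_j$ is then at most $3/r$ on unit vectors in the discarded space. So $\Delta_jf$ has operator norm at most $\sqrt{3/r}$ across cut $j$, and

$$|\langle\Delta_jf,g\rangle|\le B\sqrt{3/r}.$$

With $\Delta=I-\Pi_d=\sum_j\Delta_j$, it follows that

$$\|\Delta f\|_2^2\le\|\Delta(f-g)\|_2^2+2\langle\Delta f,g\rangle\le\frac\epsilon2+2dB\sqrt{3/r}\le\frac{3\epsilon}4 .$$

Finally, let $v$ be the average of $y\phi_d(x)$ over $n_0$ further uniform examples, and set $h=v^\top\phi_d$. Then $\mathbb E\|h-\Pi_df\|_2^2\le r/n_0$. This error exceeds $\epsilon/4$ with probability at most $4r/(\epsilon n_0)\le r^4/n_0$. The two errors are orthogonal, and the total failure probability is at most $\delta$. ∎

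### 2. Proof of Lemma 4

The excess loss $(h-y)^2-(f-y)^2=(h-f)(h+f-2y)$ has modulus at most $4$, mean $\mathsf R(h)$, and second moment at most $16\mathsf R(h)$. Apply Bernstein's inequality and a union bound. With probability $1-\delta$, every empirical excess loss is within

$$\frac\lambda3\mathsf R(h)+\mathcal O\!\left(\frac{\log(2|\mathcal H|/\delta)}{\lambda n}\right)$$

of its mean. Compare $\hat h$ with the best element of $\mathcal H$, and use $(1+\lambda/3)/(1-\lambda/3)\le1+\lambda$. ∎

## SI D: Lower bounds on sample complexity—Proof of Theorem 3(ii) and Corollary 1

### 1. Construction of the circuit family

Choose integers $1\le\kappa\le D\le\min\{d,N-1\}$ and a number $\theta\in(0,1]$. Put $L=\binom D\kappa$. For a standard Gaussian vector $b\in\mathbb R^L$, define functions on $\{-1,1\}^D$ by

$$q_b(z)=L^{-1/2}\sum_{|S|=\kappa}b_Sz_S,\qquad F_b=e^{i\theta q_b},\qquad z_S=\prod_{j\in S}z_j .$$

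Hats denote Fourier coefficients on this cube. The observable is $O=\alpha I+\gamma Z_0$, where qubit $0$ is a readout qubit.

The circuit $U_b$ first applies a Hadamard gate and then $\mathrm{RZ}(x_j)$ to each qubit $j=1,\dots,D$. It next rotates qubit $0$, controlled on these qubits in the $X$ basis, by a fixed block $V_b$ with

$$V_b^\dagger Z_0V_b=\sin\big(\theta q_b(X_1,\dots,X_D)\big)Z_0+\cos\big(\theta q_b(X_1,\dots,X_D)\big)X_0 .$$

The other $d-D$ rotations act on qubit $0$ at the end and commute with $O$. The target is

$$f_b(x)=\alpha+\gamma\sum_S\widehat{\sin(\theta q_b)}(S)\prod_{j\in S}\cos x_j.\tag{D1}$$

**Lemma 5 (Hardness).** *Fix $\theta$ and $0<\vartheta<\theta e^{-\theta^2/2}$, and suppose $2^\kappa\epsilon\le\gamma^2\vartheta^2$. Suppose that a learner attains error $\epsilon$ with probability $2/3$ for every $b$ in a set of probability at least $1/2$. Then $n\log(m+1)\ge cL$ for all $L\ge L_0$, where $c>0$ and $L_0$ depend only on $\theta$ and $\vartheta$.*

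**Lemma 6 (Mode weight for all input states).** *Fix $\theta$ and an odd $\kappa\ge5$, and let $\alpha>\gamma>0$. As $D\to\infty$, with probability $1-o(1)$ over $b$, every input state $\psi$ satisfies*

$$\mathbb E_{\omega\sim\mathrm p_\psi}\|\omega\|_0\le\frac{\gamma^2}{(\alpha-\gamma)^2}\big(\kappa\theta^22^{-\kappa}+o(1)\big).$$

**Remark.** A universal gate set approximates $V_b$ arbitrarily well. Lemma 5 survives this replacement because $\vartheta$ can be increased slightly. When $\alpha>\gamma$, DSE is continuous in $V_b$, since the zero mode has weight at least $(\alpha-\gamma)^2$ for every state. We may therefore work with the exact block.

*Proof of Theorem 3(ii).* Put $\beta=\zeta/4$ and $\theta^2=\beta/2$. Fix an odd $\kappa\ge\max\{5,1/\zeta\}$, and set

$$\gamma^2=\frac{(1+\beta)2^\kappa\epsilon}{\theta^2},\qquad\alpha=\sqrt\nu-\gamma,\qquad D=\big\lfloor2^{(1-2\beta)\mathcal E/\kappa}\big\rfloor\le2^{\zeta\mathcal E}.$$

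Let $\epsilon/\nu\to0$. Then $\gamma/\sqrt\nu\to0$ and $D\to\infty$, uniformly in $M\ge1$. Since $\alpha+\gamma=\sqrt\nu$, the observable is normalized and $\nu_f\le\nu$.

By Lemma 6, for most $b$ every $\mathrm p_\psi$ has mean weight at most

$$\bar w=(1+\beta+o(1))\kappa\epsilon/\nu .$$

A coordinate in $\{0,\pm1\}$ that is nonzero with probability $t$ has entropy at most $t\log(2e/t)$. This function is concave and increasing on $[0,1]$. Only the first $D$ coordinates can be nonzero, so subadditivity bounds the DSE by

$$\bar w\log\frac{2eD}{\bar w}\le\big((1+\beta)(1-2\beta)+o(1)\big)M+o(1)<M .$$

Now apply Lemma 5 with $\vartheta=\theta/\sqrt{1+\beta}$, which is allowed because $1+\beta>e^{\beta/2}$. For small enough $\epsilon/\nu$,

$$n\log(m+1)\ge c(D/\kappa)^\kappa\ge2^{(1-\zeta)\mathcal E}.\qquad∎$$

*Proof of Corollary 1.* The upper bound is Theorem 2(ii). For the lower bound, take $\alpha=0$, $\gamma=\theta=1$ and $\vartheta=1/2$, with

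$$\kappa=\lfloor\log N\rfloor-2,\qquad D=\min\{N-1,\lfloor M/\log3\rfloor\}.$$

At most $3^D$ modes occur for any choice of the fixed block, so the DSE is at most $M$. Since $D/\kappa\to\infty$, Lemma 5 gives $nm\ge c(D/\kappa)^\kappa=N^{\omega(1)}$. ∎

### 2. Proof of Lemma 5

Let $a_b=(\widehat{\sin(\theta q_b)}(S))_{|S|=\kappa}$, so that $\|a_b\|_2\le1$. The quantity

$$\Gamma(b)=L^{-1/2}\langle a_b,b\rangle=\mathbb E_z[q_b\sin(\theta q_b)]$$

has mean $\theta e^{-\theta^2/2}$, because each $q_b(z)$ is standard Gaussian. The Poincaré and Bessel inequalities give

$$\operatorname{Var}\Gamma\le L^{-1}\,\mathbb E\big(\sin(\theta q_b)+\theta q_b\cos(\theta q_b)\big)^2\le2/L .$$

Also $\|b\|_2/\sqrt L\to1$ in probability. Put $c'=(\theta e^{-\theta^2/2}-\vartheta)/2$. For large $L$, with probability at least $5/6$,

$$\langle a_b,b\rangle-\vartheta\|b\|_2\ge c'\sqrt L.\tag{D2}$$

Associate with a hypothesis $h$ the vector with entries $v_S=2^\kappa\gamma^{-1}\langle h,\prod_{j\in S}\cos x_j\rangle$ for $|S|=\kappa$. If $\|h-f_b\|_2^2\le\epsilon$, then Eq. (D1) and Bessel's inequality give $\|v-a_b\|_2\le\vartheta$. Thus $\|v\|_2\le2$, and Eq. (D2) implies $\langle v,b\rangle\ge c'\sqrt L$. For a fixed $v$ of norm at most $2$, this event has probability at most $e^{-c'^2L/8}$.

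Once the learner's randomness is fixed, including any random inputs, its output depends only on the labels. Each label has at most $m+1$ values, so there are at most $(m+1)^n$ outputs. The overall success probability is at least $1/3$, and therefore

$$\tfrac13\le\tfrac16+(m+1)^ne^{-c'^2L/8}.$$

The claim follows. ∎

### 3. Proof of Lemma 6

Since $\kappa$ is odd, $\sin(\theta q_b)$ has only odd Fourier levels and $\cos(\theta q_b)$ has only even ones. Let $\Sigma_S$ be $Z_0$ for odd $|S|$ and $X_0$ for even $|S|$. Let $\rho$ be the state after the Hadamard gates.

Each rotation maps $X_j$ to $\cos x_j\,X_j-\sin x_j\,Y_j$. The modes with support $S\ne\emptyset$ therefore have total unnormalized weight $\gamma^2|\hat F_b(S)|^2w_\rho(S)$, where

$$w_\rho(S)=2^{-|S|}\sum_{P\in\{X,Y\}^S}\big(\operatorname{Tr}\rho P\Sigma_S\big)^2\le1 .$$

The zero mode has weight at least $(\alpha-\gamma)^2$. It suffices to show that, with high probability,

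$$J_\rho(b):=\sum_S|S|\,|\hat F_b(S)|^2w_\rho(S)\le\kappa\theta^22^{-\kappa}+o(1)\quad\text{for all }\rho.\tag{D3}$$

**Step 1: monogamy.** Let $\kappa\le\ell\le D/2$ and $D\ge2^{\kappa+1}$. We claim that the average of $w_\rho$ over sets of size $\ell$ is at most $2^{-\kappa}$.

Assign distinct random qubits to the $2^\kappa-1$ internal nodes of a complete binary tree of depth $\kappa$. Place a random $X/Y$ string on $\ell-\kappa$ further random qubits. For each leaf, extend this string by $X$ or $Y$ at each node on its path, according to the direction taken. Multiply by the readout Pauli for the parity of $\ell$.

Two of the resulting $2^\kappa$ strings anticommute, because their only conflicting letters are at the node where their paths split. Pairwise anticommuting Pauli strings satisfy $(\sum t_PP)^2=(\sum t_P^2)I$, so their squared expectations sum to at most one. A random leaf gives a uniformly random $X/Y$ string of weight $\ell$. Averaging proves the claim.

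**Step 2: the mean over $b$.** We have

$$\mathbb E_b\,F_b(z)\overline{F_b(z')}=\exp\Big(-\theta^2+\frac{\theta^2}L\sum_{|S|=\kappa}z_Sz'_S\Big).$$

Expanding the exponential shows that $S\mapsto\mathbb E_b|\hat F_b(S)|^2$ is the law of a symmetric difference of independent uniform $\kappa$-sets, whose number is Poisson with mean $\theta^2$. This law is permutation invariant. It has $\mathbb E|S|\le\kappa\theta^2$ and $\mathbb E|S|^2\le2\kappa^2$.

By Step 1, the sizes $\kappa\le|S|\le D/2$ contribute at most $\kappa\theta^22^{-\kappa}$ to $\mathbb E_bJ_\rho$. Larger sizes contribute at most $2\mathbb E|S|^2/D$. A size $0<|S|<\kappa$ requires two of the random sets to intersect, which has probability at most $\kappa^2/D$. Thus, uniformly in $\rho$,

$$\mathbb E_bJ_\rho\le\kappa\theta^22^{-\kappa}+\mathcal O(\kappa^3/D).\tag{D4}$$

**Step 3: all states at once.** On two copies of the system,

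$$w_\rho(S)=\operatorname{Tr}\Big[\rho^{\otimes2}\,(\Sigma_S\otimes\Sigma_S)\prod_{j\in S}\frac{X_j\otimes X_j+Y_j\otimes Y_j}2\Big].$$

For a fixed parity of $|S|$, the operators following $\rho^{\otimes2}$ commute and have eigenvalues in $\{0,\pm1\}$. Expand in their joint eigenbasis. This writes $J_\rho$ as a linear combination of the $2\cdot3^D$ functions

$$Y_{u,\iota}(b)=\sum_{|S|\equiv\iota\ (\mathrm{mod}\ 2)}|S|\,|\hat F_b(S)|^2\prod_{j\in S}u_j,\qquad u\in\{0,\pm1\}^D,\quad\iota\in\{0,1\}.$$

The coefficients are independent of $b$, and their absolute values sum to at most $2$.

By Parseval's identity and $\|F_b\|_2=1$,

$$|Y_{u,\iota}(b)-Y_{u,\iota}(b')|\le2D\|F_b-F_{b'}\|_2\le\frac{2D}{\sqrt L}\|b-b'\|_2 .$$

By Gaussian concentration, all these functions are within $D^{-1/2}$ of their means, except with probability

$$4\cdot3^D\exp\!\big(-L/(8D^3)\big).$$

This tends to zero because $\kappa\ge5$. On the remaining event, $J_\rho\le\mathbb E_bJ_\rho+2D^{-1/2}$ for every $\rho$. Together with Eq. (D4), this proves Eq. (D3). ∎
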